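# Spin Glass States as Coarse Data: Uniqueness and Convergence of Metastates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite-volume states of the Edwards–Anderson spin glass are described by metastates, which are constructed by compactness. This leaves two questions. (1) Does the result depend on the subsequence of volumes or on the boundary conditions? (2) Can macroscopically different states coexist? We study both for centered Gaussian couplings, in every dimension. At every temperature, including zero, we show that couplings and equilibrium spins have exactly one translation-invariant joint law. In particular, the translation-covariant ground-state metastate is unique, and periodic boxes converge to it at a polynomial rate, without subsequences. We also show that almost surely all ground states have the same local statistics, as do all Gibbs states at any one temperature. There is no latent heat, and the specific heat is bounded near every positive temperature. The proof views a ground state as a coarse observation of the Gaussian couplings through a convex partition, and applies the variance reduction principle that Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu use for such observations.

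## 1 Introduction

For an Ising ferromagnet, correlation inequalities show that the Gibbs measures of growing boxes converge under the usual boundary conditions. These inequalities fail for spin glasses. For fixed couplings, the state near the origin may keep changing as the box grows [NS92]. The standard remedy is the *metastate* of Aizenman and Wehr [AW90] and Newman and Stein [NS97]: one takes a limit of the joint law of the couplings and the state, and then conditions on the couplings.

That limit is only known to exist along subsequences. Different subsequences or boundary conditions could therefore describe different infinite systems.

**Problem Setup.** In the Edwards–Anderson model [EA75], each edge $e=\{x,y\}$ of $\mathbb Z^d$ carries an independent standard Gaussian coupling $J_e$. Spins $\sigma_x=\pm1$ have formal energy $-\sum_e J_e\sigma_x\sigma_y$. We consider joint laws of $(J,\sigma)$ under which $\sigma$, given $J$, is in equilibrium at inverse temperature $\beta\in(0,\infty]$. At $\beta=\infty$, a ground-state metastate is the conditional law of $\sigma$ given $J$. At $\beta<\infty$, a metastate is a distribution over Gibbs states, and this conditional law is its barycenter.

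**Prior Uniqueness Results.** Newman and Stein [NS98] showed that gauge-related boundary conditions, such as periodic and antiperiodic, give the same metastates. Their argument does not compare periodic with free boundary conditions, or one subsequence with another.

Arguin, Newman, Stein and Wehr [ANSW14, ANSW16] considered two translation-covariant metastates with different averaged edge correlations. They proved that the associated free energy difference in a box of side $L$ has variance of order at least $L^d$. As in [AW90], such fluctuations compete with a boundary term of order $L^{d-1}$, so this method can yield a contradiction only for $d\le2$. To our knowledge, the following questions have remained open for $d\ge3$.

- **Q1.** Is the translation-covariant ground-state metastate unique, and do periodic boxes converge to it?
- **Q2.** Can states with different macroscopic statistics coexist at some temperature?

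**Our Contributions.** We answer both questions in every dimension.

- **Uniqueness and Convergence (Theorems 3.1 and 3.2).** There is one translation-invariant joint law at each $\beta\in(0,\infty]$. Periodic boxes converge to it at rate $L^{-1/4}$, uniformly in $\beta$. Any other boundary condition, even one chosen after seeing $J$, gives the same limit at all but a vanishing fraction of sites.
- **No Macroscopic Coexistence (Theorems 3.4 and 3.5).** The pressure has a Lipschitz derivative in $\beta$. For almost every $J$, all states at a given $\beta$ have the same spatial averages.

At positive temperature, Theorem 3.1 determines the barycenter of a metastate. For models with generic multi-spin interactions we also determine the metastate itself (Theorem 3.3).

**Techniques.** Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu [KMZZZ26], building on [FKKT21], study a Gaussian vector that is observed only through the cell of a convex partition containing it. Their analysis rests on the fact that conditioning a Gaussian on a convex cell cannot increase its variance [BL76].

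A ground state is such an observation, since the couplings for which $\sigma$ is optimal form a convex cone. Moreover, all these cones are congruent. A bound inside one cell therefore controls the whole joint law of $(J,\sigma)$. Changing a spatial average then costs relative entropy of order $L^d$, while a boundary condition supplies only $o(L^d)$. This comparison works in every dimension.

### 1.1 Related Works

**Gauge Transformations.** The change of variables $J_e\mapsto J_e\sigma_x\sigma_y$ is classical. Nishimori [Nis81] used it to bound the specific heat on a special line of the phase diagram, which meets the centered model only at infinite temperature. We use it to obtain a log-concave measure at every temperature (Proposition 4.1). That observation is elementary, and we claim no priority for it.

**Concentration and Uniqueness.** The passage from concentration to a lower bound on relative entropy is the duality of Bobkov and Götze [BG99]. Chazottes, Moles, Redig and Ugalde [CMRU20] showed that Gaussian concentration implies uniqueness of translation-invariant Gibbs states for non-random interactions. We apply this principle to the joint law of couplings and spins.

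**Similarity and Number of States.** Huse and Fisher [HF87] distinguished macroscopically similar states from dissimilar ones. Newman, Read and Stein [NRS23] proved that the pure states within one Gibbs state drawn from a metastate are similar. For spatial averages of local functions of $(J,\sigma)$, Theorem 3.5 extends this to all Gibbs states of the Gaussian model. The *number* of ground states [NS01, ADNS10] is a different problem, which we do not resolve.

## 2 Preliminaries

**Notation.**

- **Boxes.** Let $\Lambda=\Lambda_L=(-L/2,L/2]^d\cap\mathbb Z^d$ and $N=L^d$. Let $E(\Lambda)$ be the set of edges inside $\Lambda$, and $\partial\Lambda$ the set of edges with exactly one endpoint in it. Then $|E(\Lambda)|\le dN$ and $|\partial\Lambda|=2dN/L$. Put $B=\sum_{e\in\partial\Lambda}|J_e|$.

- **Free Measures.** Write $\gamma$ for the law of $J$, and $\sigma_e=\sigma_x\sigma_y$ for $e=\{x,y\}$. Set
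$$H(\sigma)=\sum_{e\in E(\Lambda)}J_e\sigma_e,\qquad Z_\beta(J)=\sum_\sigma e^{\beta H(\sigma)},\qquad G_{\beta,J}(\sigma)=\frac{e^{\beta H(\sigma)}}{Z_\beta(J)}.$$
Let $G_{\infty,J}$ be uniform on the maximizers of $H$. Let $Q_\beta$ be the joint law of $J|_{E(\Lambda)}$ and $\sigma\sim G_{\beta,J}$. We write $Pf$ for the expectation of $f$ under $P$.

- **Test Functions.** For $r\ge1$, let $\mathcal F_r$ consist of the functions $f(J,\sigma)$ that depend only on spins and edges inside the window $[-r,r]^d$, satisfy $|f|\le1$, and are $1$-Lipschitz in $J$ for the Euclidean norm. Together these classes determine weak convergence. Put $m=(2r+1)^d$, and let $f_x$ be the translate of $f$ to the window centered at $x$. Let $\Lambda^\circ$ be the set of $x$ whose window lies in $\Lambda$, and put $A_Lf=|\Lambda^\circ|^{-1}\sum_{x\in\Lambda^\circ}f_x$.

We use three standard inequalities. The first is the exponential form of variance reduction.

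**Fact 2.1.**

1. (Bakry–Émery and Herbst; see [Led01, Chapter 5].) Let $Y$ have a log-concave density with respect to a standard Gaussian measure. If $\phi$ is $a$-Lipschitz, then $\log\mathbb Ee^{\phi(Y)-\mathbb E\phi(Y)}\le a^2/2$. In particular, $\operatorname{Var}\phi(Y)\le a^2$.
2. ([McD89].) Let $\sigma$ be uniform on $\{\pm1\}^\Lambda$. If flipping $\sigma_v$ changes $\phi$ by at most $c_v$, then $\log\mathbb Ee^{\phi(\sigma)-\mathbb E\phi(\sigma)}\le\frac18\sum_vc_v^2$.
3. (Entropy inequality.) For bounded $F$, $PF\le\mathrm{KL}(P\|Q)+\log Qe^F$.

### 2.1 States and Boundary Conditions

For $\beta<\infty$, a *Gibbs state* for $J$ is a measure on $\{\pm1\}^{\mathbb Z^d}$ satisfying the Dobrushin–Lanford–Ruelle (DLR) equations. A *ground state* is a configuration with $\sum_{e\in\partial A}J_e\sigma_e\ge0$ for every finite $A\subset\mathbb Z^d$. A Gibbs state at $\beta=\infty$ is any probability measure on ground states.

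**Definition 1 (Joint State).** A joint state at $\beta$ is a law of $(J,\sigma)$ such that $J\sim\gamma$ and the conditional law of $\sigma$ given $J$ is almost surely a Gibbs state at $\beta$. It is *invariant* if lattice translations preserve it.

Invariant joint states correspond to measurable, translation-covariant choices of a Gibbs state for almost every $J$.

**Definition 2 (Admissible Law).** A *boundary condition* on $\Lambda$ is a random function $W:\{\pm1\}^\Lambda\to\mathbb R$ with $\max|W|\le B$. It may depend on $J$. Given $(J,W)$, draw $\sigma$ with probability proportional to $e^{\beta(H+W)}$. At $\beta=\infty$, draw it from any distribution on the maximizers of $H+W$. The resulting law of $(J|_{E(\Lambda)},\sigma)$ is called *admissible* at $\beta$.

Free, fixed, periodic and antiperiodic boundary conditions all have this form. The restriction of any joint state to $\Lambda$ is also admissible: take $W$ to be the interaction with the spins outside $\Lambda$. We write $T_{L,\beta}$ for the periodic law, with a uniformly chosen maximizer at $\beta=\infty$.

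## 3 Our Results

All results hold for every $d\ge1$.

### 3.1 Uniqueness and Convergence

**Theorem 3.1 (Uniqueness).** *For every $\beta\in(0,\infty]$ there is exactly one invariant joint state $P_\beta$.*

**Theorem 3.2 (Convergence).** *Let $\beta\in(0,\infty]$, $f\in\mathcal F_r$ and $L\ge4r$. Every law $P$ on $\Lambda_L$ that is admissible at $\beta$ satisfies*
$$\frac1N\sum_{x\in\Lambda^\circ}\big(Pf_x-P_\beta f\big)^2\le\frac{96\,d\,m^2}{\sqrt L}.$$
*In particular, $|T_{L,\beta}f-P_\beta f|\le C_{d,r}L^{-1/4}$, where $C_{d,r}$ does not depend on $\beta$.*

The proofs are in Appendix A. We note three consequences.

1. There is exactly one translation-covariant ground-state metastate, and it is the limit of the full sequence of periodic boxes. This answers Q1.
2. At positive temperature, all translation-covariant metastates have the same barycenter. So for Gaussian couplings, two such metastates never have different averaged edge correlations.
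3. Under any boundary conditions, the system seen from a uniformly random site of $\Lambda_L$ converges to $P_\beta$.

**Extension to Generic Interactions.** Consider the formal energy $-\sum_Aa_AJ_A\sigma_A$. Here $A$ ranges over finite nonempty subsets of $\mathbb Z^d$, $\sigma_A=\prod_{x\in A}\sigma_x$, and the $J_A$ are independent standard Gaussians. Call the model *generic* if the coefficients $a_A$ are positive and translation invariant, with $\sum_{A\ni0}a_A<\infty$. There are generic models arbitrarily close to the nearest-neighbor one.

An *Aizenman–Wehr metastate* is a measurable, translation-covariant map $J\mapsto\kappa_J$, where $\kappa_J$ is a probability measure on the Gibbs states for $J$. It must also satisfy *coupling covariance*: for each finitely supported $\Delta$ and almost every $J$, the measure $\kappa_{J+\Delta}$ is the image of $\kappa_J$ under reweighting each state by $\exp(\beta\sum_Aa_A\Delta_A\sigma_A)$ and normalizing.

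**Theorem 3.3 (Generic Metastates).** *For every $\beta\in(0,\infty)$, any two Aizenman–Wehr metastates of a generic model agree for almost every $J$.*

The proof is in Appendix B.

### 3.2 Application to Phase Coexistence

We return to the nearest-neighbor model. Let $p(\beta)=\lim_LN^{-1}\mathbb E\log Z_\beta$ be the pressure, whose existence is standard [CG13]. A jump of $p'$ would be a latent heat.

**Theorem 3.4 (No First-Order Transition).** *The function $p$ is differentiable on $(0,\infty)$, and $p'$ is $d$-Lipschitz. For $f\in\mathcal F_r$ and $\beta,\beta'\in(0,\infty)$,*
$$|P_\beta f-P_{\beta'}f|\le m\sqrt{2d}\,|\beta-\beta'|,\qquad|P_\beta f-P_\infty f|\le\frac{2m}{\sqrt\beta}.$$

Thus the specific heat $\beta^2p''(\beta)$, which exists almost everywhere, is at most $d\beta^2$. The next theorem answers Q2 and makes no reference to metastates.

**Theorem 3.5 (All States Are Similar).** *For almost every $J$ the following holds. For every $\beta\in(0,\infty]$, every Gibbs state $\mu$ for $J$ at $\beta$, and every test function $f$,*
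$$A_Lf(J,\sigma)\longrightarrow P_\beta f\qquad\text{for $\mu$-almost every }\sigma.$$
*At $\beta=\infty$, the convergence holds for every ground state $\sigma$.*

For example, all ground states have the same density of unsatisfied edges. Both theorems are proved in Appendix C.

## 4 Overview of Main Proofs

The sets
$$C_\sigma=\{J\in\mathbb R^{E(\Lambda)}:H(\sigma)\ge H(\tau)\text{ for all }\tau\}$$
are convex cones. After identifying $\sigma$ with $-\sigma$, they partition the coupling space up to null sets. The ground state tells us which cell contains $J$, so it is a coarse Gaussian sample in the sense of [FKKT21, KMZZZ26].

At positive temperature, the indicator of $C_\sigma$ is replaced by the log-concave function $J\mapsto G_{\beta,J}(\sigma)$. In both cases, symmetry moves every cell onto the one for $\sigma=\mathbf 1$.

**Proposition 4.1 (Reduction to One Cell).** *Put $Y_e=J_e\sigma_e$. Under $Q_\beta$, the configuration $\sigma$ is uniform and independent of $Y$. The vector $Y$ has a log-concave density with respect to the standard Gaussian measure.*

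*Proof.* We have $\sum_eJ_e\tau_e=\sum_eY_e(\sigma\tau)_e$, and $\tau\mapsto\sigma\tau$ is a bijection. Hence $G_{\beta,J}(\sigma)=G_{\beta,Y}(\mathbf 1)=:w(Y)$.

For fixed $\sigma$, the map $J\mapsto Y$ preserves Gaussian measure. So $(Y,\sigma)$ has density $w(Y)$ with respect to Gaussian measure times counting measure. This proves uniformity and independence.

For $\beta<\infty$, the function $\log w(y)=\beta\sum_ey_e-\log Z_\beta(y)$ is concave, because $\log Z_\beta$ is convex. For $\beta=\infty$, $w$ is almost everywhere half the indicator of $C_{\mathbf 1}$. ∎

Since $H=\sum_eY_e$, variance reduction gives
$$\operatorname{Var}_{Q_\beta}(H)\le|E(\Lambda)|\le dN.\tag{1}$$
This controls thermal and disorder fluctuations together, and it bounds the specific heat.

### 4.1 Uniqueness and Convergence (Theorems 3.1 and 3.2)

**Step I (Quadratic Growth of Relative Entropy).** Proposition 4.1 shows that sums of local functions concentrate under $Q_\beta$, with constants independent of $\beta$ and $L$. Consequently, a law that shifts a spatial average by $\varepsilon$ has relative entropy at least of order $\varepsilon^2N$ (Lemma A.2).

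**Step II (The Cost of a Boundary Condition).** An admissible law has relative entropy $O(\beta N/L)$. For fixed finite $\beta$, the two steps give uniqueness.

**Challenge and Idea (Zero Temperature).** The bound in Step II is infinite at $\beta=\infty$. Indeed, two boundary conditions can produce different ground states for the same couplings. We therefore compare both with the free measure at an auxiliary inverse temperature $b$. The extra cost is at most the thermal entropy at $b$, whose mean is $O(N/b+1)$ because the couplings have a bounded density (Lemma A.3). Taking $b=\sqrt L$ balances the two costs.

### 4.2 From Joint Laws to Every State (Theorem 3.5)

The concentration in Step I is exponentially strong in $N$, so it persists for almost every fixed $J$. Configurations with atypical statistics then have total Gibbs weight at most $e^{-cN}$, where $c$ does not depend on $b$. Every ground state has weight at least $e^{-N/b-o(N)}$ on its own. Once $1/b<c$, no ground state can be atypical.

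## 5 Conclusion

Viewing spins as coarse observations of the couplings gives the Gaussian Edwards–Anderson model a canonical infinite-volume law at every temperature and in every dimension.

Several questions remain. We do not determine whether the unique ground-state metastate is supported on one pair of configurations or on many. For non-periodic boundary conditions, Theorem 3.2 controls most sites but not a prescribed one. At positive temperature, we determine the full metastate only for generic interactions. Finally, the argument uses symmetry and uniform log-concavity of the coupling distribution, so it does not cover $\pm1$ couplings.

## A Proofs of Theorems 3.1 and 3.2 (Uniqueness and Convergence)

**Outline.** Section A.1 bounds relative entropy from below by differences of local expectations. Section A.2 bounds it from above for admissible laws. Section A.3 constructs an invariant joint state and combines the bounds. Throughout, $0<b<\infty$.

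### A.1 Concentration and Quadratic Growth

**Lemma A.1.** *Let $f\in\mathcal F_r$, $a\in\mathbb R^{\Lambda^\circ}$ and $F=\sum_xa_xf_x$. Then*
$$\log Q_be^{F-Q_bF}\le m^2\|a\|_2^2.$$

*Proof.* Regard $F$ as a function of the independent variables $(Y,\sigma)$ of Proposition 4.1. Each vertex and each edge lies in at most $m$ windows.

Fix $\sigma$, and let $\|\cdot\|_x$ be the Euclidean norm over the edges of the window at $x$. By Cauchy–Schwarz,
$$|F(Y,\sigma)-F(Y',\sigma)|\le\sum_x|a_x|\,\|Y-Y'\|_x\le\sqrt m\,\|a\|_2\,\|Y-Y'\|_2.$$
With $\phi(\sigma)=\mathbb E_YF(Y,\sigma)$, Fact 2.1(1) gives $\mathbb E_Ye^{F-\phi(\sigma)}\le e^{m\|a\|_2^2/2}$.

Now flip $\sigma_v$ with $Y$ fixed. This changes only the spin at $v$ and the couplings on edges at $v$, so it affects $f_x$ only if $\|x-v\|_\infty\le r$. Thus $\phi$ changes by at most
$$c_v=2\sum_{x:\|x-v\|_\infty\le r}|a_x|.$$
Cauchy–Schwarz gives $\sum_vc_v^2\le4m^2\|a\|_2^2$. By Fact 2.1(2), $\mathbb Ee^{\phi-\mathbb E\phi}\le e^{m^2\|a\|_2^2/2}$. Multiply the two bounds and use $m\le m^2$. ∎

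Applying the lemma to constant vectors $a$ gives
$$\operatorname{Var}_{Q_b}(A_Lf)\le\frac{2m^2}{|\Lambda^\circ|},\qquad Q_b\big(|A_Lf-Q_bA_Lf|>\varepsilon\big)\le2e^{-\varepsilon^2|\Lambda^\circ|/(4m^2)}.\tag{2}$$

**Lemma A.2 (Quadratic Growth).** *For every law $P$ of couplings and spins in $\Lambda$, and every $f\in\mathcal F_r$,*
$$\sum_{x\in\Lambda^\circ}(Pf_x-Q_bf_x)^2\le4m^2\,\mathrm{KL}(P\|Q_b).$$

*Proof.* Put $\delta_x=Pf_x-Q_bf_x$. Fact 2.1(3) and Lemma A.1 give $\langle a,\delta\rangle\le\mathrm{KL}(P\|Q_b)+m^2\|a\|_2^2$ for every $a$. Take $a=\delta/(2m^2)$. ∎

### A.2 The Cost of a Boundary Condition

Write $S(\mu)$ for Shannon entropy, and define
$$M_\beta=\beta^{-1}\log Z_\beta,\qquad M_\infty=\max H,\qquad D_b=b(M_b-M_\infty).$$
Note that $M_\beta\ge M_\infty$ for every $\beta$.

**Lemma A.3 (Entropy at Low Temperature).** $\mathbb ED_b\le\log2+N/b$.

*Proof.* We have $D_b=-\log\max_\sigma G_{b,J}(\sigma)\le S(G_{b,J})$.

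Fix a spanning tree of $\Lambda$. A configuration is determined by one spin and the $N-1$ variables $\sigma_e$ on the tree. By subadditivity of entropy, it suffices to show that each $\sigma_e$ has expected entropy at most $1/b$.

Under $G_{b,J}$, the mean of $\sigma_e$ is $\tanh(bJ_e+K_e)$, where $K_e$ depends only on the other couplings. A sign with mean $\tanh u$ has entropy
$$s(u)=\log(1+e^{-2|u|})+\frac{2|u|}{1+e^{2|u|}}.$$
Each of the two terms has integral $\pi^2/12$ over $\mathbb R$. The density of $J_e$ is at most $(2\pi)^{-1/2}$, so conditioning on $K_e$ gives
$$\mathbb E\,s(bJ_e+K_e)\le\frac{\pi^2}{6\sqrt{2\pi}\,b}<\frac1b.\qquad∎$$

**Lemma A.4.** *Let $P$ be admissible at $\beta\in(0,\infty]$, and let $b\le\beta$. Then*
$$\mathrm{KL}(P\|Q_b)\le\frac{4dbN}{L}+\mathbf 1_{\{b<\beta\}}\Big(\frac Nb+\log2\Big).$$

*Proof.* Condition on $(J,W)$, and let $\mu$ be the conditional law of $\sigma$. For finite $\beta$,
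$$\mu(H+W)+\frac{S(\mu)}\beta=\frac1\beta\log\sum_\sigma e^{\beta(H+W)}\ge M_\beta-B.$$
For $\beta=\infty$, we have $\mu(H+W)=\max(H+W)\ge M_\infty-B$. In both cases, with $1/\infty=0$,
$$\mu(H)+S(\mu)/\beta\ge M_\beta-2B.$$
Since $b\le\beta$ and $S(\mu)\ge0$, it follows that
$$\mathrm{KL}(\mu\|G_{b,J})=bM_b-b\mu(H)-S(\mu)\le b(M_b-M_\beta)+2bB.$$
The first term on the right vanishes if $b=\beta$, and is at most $D_b$ otherwise.

The couplings in $E(\Lambda)$ have the same law under $P$ and $Q_b$, and $G_{b,J}$ depends only on them. The chain rule and convexity of relative entropy therefore give $\mathrm{KL}(P\|Q_b)\le\mathbb E\,\mathrm{KL}(\mu\|G_{b,J})$. Conclude with $\mathbb EB\le2dN/L$ and Lemma A.3. ∎

### A.3 Putting It Together

**Comparing Two Admissible Laws.** Take $b=\min(\beta,\sqrt L)$. By Lemma A.4, every law $P$ admissible at $\beta$ satisfies
$$\mathrm{KL}(P\|Q_b)\le(4d+2)N/\sqrt L\le6dN/\sqrt L.$$
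If $P$ and $P'$ are both admissible at $\beta$, Lemma A.2 and the triangle inequality give
$$\frac1N\sum_{x\in\Lambda^\circ}(Pf_x-P'f_x)^2\le\frac{96\,d\,m^2}{\sqrt L}.\tag{3}$$

**Existence.** Extend the couplings and spins of the periodic box periodically to $\mathbb Z^d$. The resulting laws are translation invariant and tight. Any subsequential limit $P$ is invariant and has coupling marginal $\gamma$.

For $\beta<\infty$, let $K_A$ be the kernel that resamples the spins in a finite set $A$ from their conditional Gibbs distribution. It maps bounded continuous local functions of $(J,\sigma)$ to functions of the same kind. The identity $P(K_Ag)=Pg$ therefore passes to the limit. Taking $g$ to be a product of a function of $J$ and a function of $\sigma$ yields the DLR equations for almost every $J$.

For $\beta=\infty$, each of the countably many conditions $\sum_{e\in\partial A}J_e\sigma_e\ge0$ is closed and holds almost surely in all large periodic boxes. So it holds under $P$. In both cases, $P$ is an invariant joint state.

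**Uniqueness.** Apply (3) to the restrictions of two invariant joint states $P,P'$. Its left side equals $(|\Lambda^\circ|/N)(Pf-P'f)^2$. Letting $L\to\infty$ gives $Pf=P'f$ for every test function. This proves Theorem 3.1.

**Convergence.** Taking $P'$ in (3) to be the restriction of $P_\beta$ gives the first claim of Theorem 3.2. For the periodic law, $T_{L,\beta}f_x$ does not depend on $x\in\Lambda^\circ$. Also $|\Lambda^\circ|=(L-2r)^d\ge2^{-d}N$. This gives the second claim. ∎

## B Proof of Theorem 3.3 (Generic Metastates)

**Step I (The Barycenter Is Unique).** For a generic model, set
$$H=\sum_{A\subseteq\Lambda}a_AJ_A\sigma_A,\qquad Y_A=J_A\sigma_A,\qquad B=\sum_{A\cap\Lambda\ne\emptyset,\;A\not\subseteq\Lambda}a_A|J_A|.$$
Let test functions depend on the spins in their window and on the $J_A$ with $A$ contained in it. Each $A$ lies in at most $m$ windows. The proofs of Proposition 4.1 and Lemmas A.1 and A.2 apply with sets $A$ in place of edges.

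The proof of Lemma A.4 with $b=\beta$ gives $\mathrm{KL}(P\|Q_\beta)\le2\beta\,\mathbb EB$ for the restriction $P$ of any joint state. By summability,
$$\mathbb EB\le\sum_{x\in\Lambda}\;\sum_{A\ni x,\;A\not\subseteq\Lambda}a_A=o(N).$$
As in Section A.3, there is at most one invariant joint state. Hence any two metastates $\kappa,\kappa'$ have the same barycenter $\rho_J$ for almost every $J$.

**Step II (The Barycenter Determines the Metastate).** Fix $\Lambda$. For a Gibbs state $\Gamma$, let $g_\Gamma$ be its marginal on $\{\pm1\}^\Lambda$. For $h:\{\pm1\}^\Lambda\to\mathbb R$, define
$$\Phi_J(h)=\int\log\Big(\sum_\tau g_\Gamma(\tau)e^{h(\tau)}\Big)\,\kappa_J(d\Gamma).$$
Define $\Phi'_J$ from $\kappa'$ in the same way.

Since every $a_A$ is positive, each $h$ equals $\beta\sum_{\emptyset\ne A\subseteq\Lambda}a_A\Delta_A\tau_A$ plus a constant, for some $\Delta$. Coupling covariance gives, for each such $\Delta$ and almost every $J$,
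$$\frac{\partial\Phi_J}{\partial h(\tau)}(h)=\rho_{J+\Delta}(\sigma_\Lambda=\tau).$$
Finitely supported shifts preserve Gaussian null sets. So, for almost every $J$, the gradients of $\Phi_J$ and $\Phi'_J$ agree for all rational $\Delta$, and hence everywhere by continuity. Both functions vanish at $0$, so $\Phi_J=\Phi'_J$.

Take $h=\log(1+tw)$, with $w$ arbitrary and $|t|$ small. Then
$$\Phi_J(h)=\sum_{k\ge1}\frac{(-1)^{k-1}t^k}{k}\int\langle g_\Gamma,w\rangle^k\,\kappa_J(d\Gamma).$$
Thus every linear functional of the bounded vector $g_\Gamma$ has the same moments under $\kappa_J$ and $\kappa'_J$. The two laws of $g_\Gamma$ therefore coincide. This holds for every $\Lambda_L$, so $\kappa_J=\kappa'_J$. ∎

## C Proofs of Theorems 3.4 and 3.5 (Phase Coexistence)

### C.1 Dependence on the Temperature

*Proof of Theorem 3.4.* Let $p_L(\beta)=N^{-1}\mathbb E\log Z_\beta$. The law of total variance and (1) give
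$$0\le p_L''(\beta)=N^{-1}\mathbb E\operatorname{Var}_{G_{\beta,J}}(H)\le N^{-1}\operatorname{Var}_{Q_\beta}(H)\le d.$$
So $p$ is convex and $p(\beta)-d\beta^2/2$ is concave. It follows that $p$ is differentiable and $p'$ is $d$-Lipschitz.

Next, Cauchy–Schwarz, the law of total variance, (1) and (2) give
$$\Big|\frac{d}{d\beta}Q_\beta A_Lf\Big|=\big|\mathbb E\operatorname{Cov}_{G_{\beta,J}}(A_Lf,H)\big|\le m\sqrt{2dN/|\Lambda^\circ|}.$$
The free law is admissible, so $Q_\beta A_Lf\to P_\beta f$ by Theorem 3.2. Integrating in $\beta$ and letting $L\to\infty$ proves the Lipschitz bound.

Finally, apply Lemmas A.2 and A.4 to the restriction of $P_\infty$:
$$|P_\infty f-Q_bA_Lf|^2\le\frac{4m^2}{|\Lambda^\circ|}\Big(\frac{4dbN}L+\frac Nb+\log2\Big).$$
Letting $L\to\infty$ gives $|P_\infty f-P_bf|\le2m/\sqrt b$. ∎

### C.2 Spatial Averages in Every State

*Proof of Theorem 3.5.* First fix a test function $f\in\mathcal F_r$.

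**Step I (A Full-Measure Set of Couplings).** We claim that almost surely, for all rational $b,\varepsilon>0$,
$$G_{b,J}\big(|A_Lf-P_bf|>2\varepsilon\big)\le e^{-\varepsilon^2N/(8m^2)}\quad\text{for all large }L,\tag{4}$$
and
$$\frac BN\to0,\qquad\limsup_L\frac1N\sum_{e\in E(\Lambda)}|J_e|\le d,\qquad\limsup_L\frac{D_b}N\le\frac1b.\tag{5}$$

For large $L$ we have $|Q_bA_Lf-P_bf|\le\varepsilon$ and $|\Lambda^\circ|\ge4N/5$. By (2), the left side of (4) then has expectation at most $2e^{-\varepsilon^2N/(5m^2)}$. Markov's inequality and Borel–Cantelli give (4).

The first part of (5) holds because $\mathbb E(B/N)^2\le4d^2/L^2$ is summable. The second is the strong law of large numbers. For the third, $D_b$ is a $2b\sqrt{dN}$-Lipschitz function of $J$. Gaussian concentration, Lemma A.3 and Borel–Cantelli give the claim.

**Step II (Domination of an Arbitrary State).** Fix $J$ satisfying (4) and (5), and let $b>0$ be rational. If $\mu$ is a Gibbs state at $\beta<\infty$, the DLR equations give
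$$\mu(\sigma_\Lambda=\tau)\le e^{2\beta B}G_{\beta,J}(\tau)\le\exp\Big(2\beta B+2|\beta-b|\sum_{e\in E(\Lambda)}|J_e|\Big)G_{b,J}(\tau).$$
If $\mu$ is the point mass at a ground state $\sigma$, then $H(\sigma_\Lambda)\ge M_\infty-2B$. Hence $G_{b,J}(\sigma_\Lambda)\ge e^{-2bB-D_b}$.

In both cases, (5) yields, uniformly in $\tau$,
$$\mu(\sigma_\Lambda=\tau)\le e^{(\eta+o(1))N}G_{b,J}(\tau),\qquad\eta=\begin{cases}2d|\beta-b|,&\beta<\infty,\\1/b,&\beta=\infty.\end{cases}$$

Given rational $\varepsilon>0$, use Theorem 3.4 to choose a rational $b$ with $\eta<\varepsilon^2/(16m^2)$ and $|P_bf-P_\beta f|\le\varepsilon$. By (4),
$$\mu\big(|A_Lf-P_\beta f|>3\varepsilon\big)\le e^{-\varepsilon^2N/(16m^2)}\quad\text{for all large }L.$$
Borel–Cantelli gives $A_Lf\to P_\beta f$ for $\mu$-almost every $\sigma$. The exceptional set of couplings does not depend on $\beta$ or $\mu$. At $\beta=\infty$ the conclusion holds for each ground state, and hence for every measure on ground states.

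**Step III (All Test Functions).** In each $\mathcal F_r$, choose a countable subset that is dense for locally uniform convergence, and intersect the corresponding full-measure sets. By the strong law, almost surely for every integer $K$, the upper density of windows containing a coupling with $|J_e|>K$ is at most $md\,\gamma(|J_e|>K)$. This tends to $0$ as $K\to\infty$. Test functions are bounded by $1$, so the convergence extends from the dense subset to all of $\mathcal F_r$. ∎
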